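\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\Hone}{\mathcal H^1}
\newcommand{\leb}{\mathcal L^1}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ub}[1]{\underline{#1}}
\newcommand{\vel}[1]{\underline{\dot{#1}}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\spn}{span}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\subjclass[2020]{53C17, 49Q10, 49Q20}
\keywords{Carnot groups, length minimizers, tangent cones, Steiner problem, iterated integrals}

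\begin{document}

\title[Minimality of nonplanar stars]{Minimality of nonplanar stars in free Carnot groups of large step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Monti, Pigati and Vittone, a shortest connection between two points of a Carnot--Carath\'eodory space has a straight blow-up at every interior point. We show that this agreement with Euclidean geometry ends with three points. Any star of $k\ge3$ horizontal unit segments, whose directions are not coplanar or include two opposite ones, is the unique shortest network joining its endpoints in the free Carnot groups of sufficiently large step. Junctions of every order and with arbitrarily small angles therefore occur. The $120^\circ$ law holds in Carnot groups of step two and fails in step three; in the Engel group we list all minimizing stars.
\end{abstract}

\maketitle

\section{Introduction}

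Let $G$ be a Carnot group with stratified Lie algebra $\g=\g_1\oplus\cdots\oplus\g_s$, and fix a scalar product on $\g_1$. The integers $r=\dim\g_1$ and $s$ are the \emph{rank} and the \emph{step} of $G$. We write $0$ for the identity, $\delta_\lambda$ for the dilations and $\pi:G\to\g_1$ for the canonical homomorphism, and we set $\ub\gamma:=\pi\circ\gamma$ for a curve $\gamma$ in $G$. A Lipschitz curve $\gamma:I\to G$ is \emph{horizontal} if its velocity, left-translated to $0$, lies in $\g_1$ almost everywhere. This velocity is then $\vel\gamma$, and the length of $\gamma$ is
\[
L(\gamma):=\int_I|\vel\gamma(t)|\,dt .
\]
Let $d$ be the resulting Carnot--Carath\'eodory distance and $\Hone$ its one-dimensional Hausdorff measure. A \emph{shortest network} for a finite set $A\subset G$ is a compact connected set $N\supseteq A$ for which $\Hone(N)$ is least. Shortest networks exist and are finite trees, see \cite{AT,PS}. When $A$ has two points they are the images of length minimizers.

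In the two-point case the infinitesimal picture is close to the Euclidean one. Extending the work of Leonardi and Monti \cite{LM}, Hakavuori and Le Donne \cite{HL16} excluded corners. Monti, Pigati and Vittone \cite{MPV} then proved that, whatever the rank and the step, a length minimizer has a horizontal line among its blow-ups at each interior point, and a half-line at each endpoint. By \cite{HL23}, blowing up $s$ times always produces a line. On the other hand, minimizers can be nonsmooth \cite{CJM,RSS}, and their velocities have no common H\"older exponent \cite{CLN}. We refer to \cite{LL} for recent positive results, for the example with discontinuous velocity due to Wang and Zelenko, and for the announcement of a nondifferentiable minimizer. In all these examples, by \cite{MPV}, a suitable blow-up still recovers the Euclidean solution.

Here we ask whether the last property survives when $A$ has more than two points. Given a set $V=\{v_1,\dots,v_k\}$ of $k\geq2$ distinct unit vectors of $\g_1$, we define the \emph{star}
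\[
\Sigma_V:=\{\exp(tv_i)\mid 0\le t\le1,\ i=1,\dots,k\},\qquad \Hone(\Sigma_V)=k .
\]
We call $\Sigma_V$ \emph{minimizing} if it is a shortest network for $\exp(V)$, and \emph{strictly minimizing} if it is the only one. It follows easily from \cite{MPV} that, at each point outside $A$, a shortest network has a blow-up which is the cone over a minimizing star, see Proposition~\ref{prop:tangent}. So the question is which stars are minimizing.

We call a star \emph{Euclidean} if $k\in\{2,3\}$ and $v_1+\dots+v_k=0$, that is, if it is a segment or has three legs at $120^\circ$. These are the only local models in Euclidean spaces and in Riemannian manifolds, see e.g.\ \cite{IT}, and they are minimizing in every Carnot group because $\pi$ is $1$-Lipschitz. Non-Euclidean norms allow other junctions \cite{LawM,Sw07}, although in a normed plane at most four edges meet outside $A$ \cite{Sw00}. In our setting the norm on $\g_1$ is Euclidean, and a minimizing star with two legs is Euclidean by \cite{HL16,MPV}. Our main result shows that nothing similar holds for three or more legs. We denote by $F_{r,s}$ the free Carnot group of step $s$ with first layer $\R^r$.

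\begin{theorem}\label{thm:main}
Let $V\subset\R^r$ be a set of $k\ge3$ unit vectors. Assume that $V$ spans a subspace of dimension at least $3$, or that $V$ contains two opposite vectors. Then there exists $s_0=s_0(V)$ such that $\Sigma_V$ is strictly minimizing in $F_{r,s}$ for every $s\ge s_0$.
\end{theorem}

For instance, three unit segments that form angles of $1^\circ$ with each other are the shortest way to connect their far endpoints, once the step is large. If $r\ge3$, the theorem applies to an open dense set of $k$-tuples of directions, for every $k\geq 3$. In rank $2$ it gives junctions of every order, and it shows that any corner becomes minimizing in large step when one of its sides is prolonged through the vertex. The only blow-up of $\Sigma_V$ at $0$ is the cone over $\Sigma_V$, so neither a choice of scales nor an iteration of blow-ups leads to a Euclidean configuration. The stars with $k\ge3$ that are not covered are the planar ones without opposite legs. We do not know whether all of them are minimizing in large step.

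The second result identifies the step at which the Euclidean rule breaks down, and provides an open set of planar examples. The \emph{Engel group} is the Carnot group of rank $2$ and step $3$ given by $\R^4$ with the orthonormal left-invariant frame
\begin{equation}\label{eq:engel}
X=\partial_x+y\,\partial_z+y^2\partial_w,\qquad Y=\partial_y .
\end{equation}

\begin{theorem}\label{thm:low}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In a Carnot group of step at most $2$, every minimizing star is Euclidean.
\item In the Engel group, a non-Euclidean star $\Sigma_V$ is minimizing if and only if $V$ is one of $\{X,-X,Y\}$, $\{X,-X,-Y\}$, $\{X,-X,Y,-Y\}$.
\item In $F_{2,3}$, every star with three legs whose angles are sufficiently close to $120^\circ$ is strictly minimizing.
\end{enumerate}
\end{theorem}

A path is essentially determined by its iterated integrals \cite{Chen,HaLy}, and accordingly the groups $F_{r,s}$ approach a tree as $s\to\infty$ \cite{LZ}. This suggests that every star is almost minimizing in large step. However, the same heuristic applies to corners, which are minimizing in no step. To obtain exact minimality we must control competitors that are arbitrarily close to the star, and we do so by means of a height bound.

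For a linear subspace $W\subseteq\R^r$, let $H_W$ be the subgroup generated by $\exp(W)$, in any of the groups $F_{r,s}$. For $j\le s$ and $g\in F_{r,s}$, the \emph{height} $\hgt_{W,j}(g)$ is the distance, in $F_{r,j}$, between $H_W$ and the image of $g$ under the quotient map $F_{r,s}\to F_{r,j}$.

\begin{theorem}\label{thm:height}
For all integers $r\geq 2$, $j\ge1$ and every $\epsilon\in(0,1)$ there exists $s_*\ge j$ with the following property. Let $s\ge s_*$, let $W\subseteq\R^r$ be a subspace, and let $\gamma:[0,L]\to F_{r,s}$ be a horizontal curve parametrized by arclength with both endpoints in $H_W$. If $\xi\in\R^r$ and $e>0$ satisfy
\begin{equation}\label{eq:back}
\int_0^L\big(1-\ang{\xi,\vel\gamma(t)}\big)^+dt\le e,
\end{equation}
then
\begin{equation}\label{eq:height}
\leb\big(\{t\mid \hgt_{W,j}(\gamma(t))>\epsilon e\}\big)\le2e
\qquad\text{and}\qquad
\max_t\,\hgt_{W,j}(\gamma(t))\le 2e .
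\end{equation}
\end{theorem}

When $\xi$ is the unit vector along the chord of $\ub\gamma$, the integral in \eqref{eq:back} is the length saved by the cut used in \cite{MPV}. Allowing $|\xi|>1$ makes the theorem applicable to curves close to a corner. A height bound with a constant depending on $j$ follows from a known argument, which combines the integral of a square with an estimate near the maximum point; it goes back to Liu and Sussmann \cite{LS}, see also \cite{CJM,CLN}. What we need, and add to that argument, is that the constants in \eqref{eq:height} do not depend on $j$.

Let us outline how Theorem~\ref{thm:main} follows when $v_1,v_2,v_3$ are linearly independent. We rescale a competitor so that its total deviation from the star is $1$; its legs may then be arbitrarily long. By Theorem~\ref{thm:height}, the point where its first three legs meet is close to each of the three subgroups generated by two of $v_1,v_2,v_3$. Hence it is at bounded distance from $0$ in a quotient of large step, with a bound independent of that step. A second application of Theorem~\ref{thm:height} shows that, within a bounded time, each leg passes very close to the corresponding line. Truncating the legs there, we obtain trees of bounded length, for which we can let the step tend to infinity. Section~\ref{sec:height} contains the proof of the height bound, Section~\ref{sec:trees} the remaining tools, and Section~\ref{sec:proofs} the proofs of Theorems~\ref{thm:main} and~\ref{thm:low}.

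\section{Iterated integrals and the height bound}\label{sec:height}

In this section we prove Theorem~\ref{thm:height}. The rank $r$ is fixed and we write $F_s:=F_{r,s}$. The quotient maps $F_s\to F_j$ send horizontal curves to horizontal curves with the same projection on $\R^r$; in particular, they are $1$-Lipschitz.

We realize $F_s$ as the group generated by $\exp(\R^r)$ in the tensor algebra of $\R^r$ truncated above degree $s$. A \emph{word} is a string $w=\xi_1\cdots\xi_n$ of vectors of $\R^r$, of length $|w|=n\le s$. We let $S_w(g):=\ang{g,\xi_1\otimes\cdots\otimes\xi_n}$, with $S_\emptyset:=1$. The function $S_w$ is continuous, is homogeneous of degree $|w|$ under dilations, and factors through $F_j$ if $|w|\le j$. The words with letters in a fixed basis give functions that separate the points of $F_s$. We shall use the classical identities of Chen and Ree, see \cite[Chapter~3]{Reu}:
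\begin{align}
\frac{d}{dt}S_{w\xi}(\gamma(t))&=S_w(\gamma(t))\,\ang{\xi,\vel\gamma(t)}
&&\text{for $\gamma$ horizontal and }|w|<s,\label{eq:ode}\\
S_w(gh)&=\sum_{w=w'w''}S_{w'}(g)\,S_{w''}(h),\label{eq:chen}\\
S_{w'}S_{w''}&=\sum_{w\text{ shuffle of }w',w''}S_w
&&\text{for }|w'|+|w''|\le s.\label{eq:shuffle}
\end{align}
The last sum runs over all order-preserving interlacings of $w'$ and $w''$.

\begin{remark}\label{rem:forms}
Let $\omega$ be a $1$-form on $\R^r$ whose coefficients are polynomials of degree less than $s$. Since $S_\xi=\ang{\xi,\pi(\cdot)}$, by \eqref{eq:shuffle} and \eqref{eq:ode} there is a function $\Phi_\omega:F_s\to\R$ such that $\Phi_\omega(0)=0$ and
\[
\int_{\ub\gamma}\omega=\Phi_\omega(\gamma(b))-\Phi_\omega(\gamma(a))
\]
for every horizontal curve $\gamma:[a,b]\to F_s$.
\end{remark}

\begin{remark}\label{rem:linear}
A linear map $B:\R^r\to\R^r$ induces an endomorphism $\widehat B$ of $F_s$ with $\widehat B(\exp v)=\exp(Bv)$ for $v\in\R^r$, and
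\[
S_{\xi_1\cdots\xi_n}\circ\widehat B=S_{(B^*\xi_1)\cdots(B^*\xi_n)} .
\]
As $\widehat B$ acts by $B$ on the velocities of horizontal curves, it is $\|B\|$-Lipschitz \emph{for every $s$}. If $B$ is a projection onto $W$, then $H_W$ is both the image and the fixed point set of $\widehat B$. In particular, $H_W$ is closed and dilation invariant.
\end{remark}

Fix a subspace $W\subseteq\R^r$ and an orthonormal basis of $\R^r$ adapted to $W\oplus W^\perp$. In the next definition and lemma, words have letters in this basis.

\begin{definition}
A word is \emph{transversal} if it is nonempty and its first letter lies in $W^\perp$. For $j\ge1$ we set $D:=2\cdot j!$ and, on $F_s$ with $s\geq j$,
\[
P:=\sum_{w\text{ transversal},\ |w|\le j}S_w^{D/|w|}.
\]
\end{definition}

All the exponents are even, so $P$ is nonnegative. It is homogeneous of degree $D$ and factors through $F_j$.

\begin{lemma}\label{lem:P}
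\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is $C=C(r,j)\ge1$ such that $C^{-1}\hgt_{W,j}^D\le P\le C\hgt_{W,j}^D$.
\item Let $Q$ be a real polynomial of degree at most $n$ with $Q(0)=0$, and let $s\ge nD+1$. For every horizontal curve $\gamma:[0,L]\to F_s$ with endpoints in $H_W$ and every $\xi\in\R^r$,
\[
\int_0^LQ(P(\gamma))\,dt=\int_0^LQ(P(\gamma))\big(1-\ang{\xi,\vel\gamma}\big)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the orthogonal projection onto $W$. By Remark~\ref{rem:linear}, $S_w\circ\widehat B=0$ if $w$ has a letter in $W^\perp$, and $S_w\circ\widehat B=S_w$ otherwise. In particular, $S_w$ vanishes on $H_W$ when $w$ is transversal.

(i) We may work in $F_j$. Nonempty prefixes of transversal words are transversal, so \eqref{eq:chen} gives $P(hg)=P(g)$ for $h\in H_W$.

Assume that $P(g)=0$. We claim that $S_w(g)=0$ whenever $w$ has a letter in $W^\perp$. Write $w=w'w''$, where the letters of $w'$ are in $W$ and $w''$ is transversal, and argue by induction on $|w'|$. By \eqref{eq:shuffle}, the number $0=S_{w'}(g)S_{w''}(g)$ is the sum of $S_w(g)$ and of terms whose first letter from $W^\perp$ occurs earlier than in $w$. These terms vanish by induction, and the claim follows. Thus all the $S_w$ agree at $g$ and $\widehat Bg$, so that $g=\widehat Bg\in H_W$.

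Consequently $P$ is positive on the compact set $\{g\in F_j\mid d(0,g)=\hgt_{W,j}(g)=1\}$. Any point outside $H_W$ is brought into this set by a left translation by an element of $H_W$, followed by a dilation. Both $P$ and $\hgt_{W,j}^D$ are invariant under these translations and homogeneous of degree $D$, and hence they are comparable. Since $O(r)$ acts by isometric automorphisms, the constant depends on $W$ only through its dimension.

(ii) Shuffles of transversal words are transversal. So $Q(P)$ is a linear combination of functions $S_w$ with $w$ transversal and $|w|\le nD$. For each of them $S_{w\xi}$ vanishes on $H_W$, and \eqref{eq:ode} gives $\int_0^LS_w(\gamma)\ang{\xi,\vel\gamma}\,dt=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Let $C$ and $D$ be as above and $U:=C(2^DC^2)^D$. Choose $n\ge1$ such that
\[
\Big(1-\frac{\epsilon^D}{CU}\Big)^n\le\frac12,
\]
and set $s_*:=nD+1$. The function $h:=\hgt_{W,j}\circ\gamma$ is $1$-Lipschitz and vanishes at $0$ and $L$. If $M$ is its maximum, then $h\ge M/2$ on an interval of length $M$. By Lemma~\ref{lem:P} with $Q(u)=u$ and by \eqref{eq:back},
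\[
C^{-1}(M/2)^DM\le\int_0^LP(\gamma)\,dt\le CM^De .
\]
Hence $M\le2^DC^2e$, and $0\le P(\gamma)\le Ue^D$.

We now apply Lemma~\ref{lem:P} again, with
\[
Q(u):=1-\Big(1-\frac{u}{Ue^D}\Big)^n .
\]
We have $0\le Q(P(\gamma))\le1$ on $[0,L]$, and $Q(P(\gamma))\ge1/2$ where $h>\epsilon e$. Therefore
\[
\tfrac12\,\leb(\{h>\epsilon e\})\le\int_0^LQ(P(\gamma))\big(1-\ang{\xi,\vel\gamma}\big)\,dt\le e .
\]
Finally, if $M>\epsilon e$, then $h>\epsilon e$ on an interval of length $2(M-\epsilon e)$. This gives $M\le(1+\epsilon)e\le 2e$.
\end{proof}

\section{Trees, corrections and calibrations}\label{sec:trees}

In this section we first relate shortest networks to minimizing stars. We then prove the compactness lemma needed for Theorem~\ref{thm:main}, and two elementary estimates needed for Theorem~\ref{thm:low}.

\begin{remark}\label{rem:tree}
Let $N\subset G$ be compact and connected, with $\Hone(N)<\infty$. Any two points of $N$ are joined in $N$ by an injective Lipschitz curve, see \cite[Section~4.4]{AT}. Such a curve is horizontal, and its length is the measure of its image. Joining the points of a finite set $A\subseteq N$ one at a time, we obtain a finite tree $T\subseteq N$ which is the union of its arcs between points of $A$. Moreover, a nonempty compact proper subset of $N$ has smaller measure than $N$, because it misses a nontrivial arc. If $N$ is a shortest network for $A$, it follows that $N=T$. In this case every arc of $T$ whose interior contains no branch point and no point of $A$ is a length minimizer.
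\end{remark}

Thus, near a point $x\notin A$, a shortest network consists of $k\ge2$ length minimizers $\gamma_1,\dots,\gamma_k$, parametrized by arclength, which start at $x$ and are otherwise disjoint.

\begin{proposition}\label{prop:tangent}
In this situation there are a sequence $\eta_n\downarrow0$ and distinct unit vectors $v_1,\dots,v_k\in\g_1$ such that
\[
\delta_{1/\eta_n}\big(x^{-1}\gamma_i(\eta_nt)\big)\to\exp(tv_i),\qquad i=1,\dots,k,
\]
locally uniformly in $t\ge0$. The star with directions $v_1,\dots,v_k$ is minimizing in $G$.
\end{proposition}

\begin{proof}
The one-sided theorem of \cite{MPV} states that such a convergence holds, along some sequence of scales, for a single length minimizer parametrized by arclength. Let $\mathcal K$ be the set of all limits of the rescaled $k$-tuples, along sequences of scales tending to $0$. It is nonempty by the Arzel\`a--Ascoli theorem, closed, and invariant under rescaling, and its elements are $k$-tuples of isometric embeddings of $[0,\infty)$. Take an element with the largest number of half-lines. If one of its curves were not a half-line, we could blow up the whole $k$-tuple along a subsequence of the scales given by \cite{MPV} for that curve. Half-lines are unchanged by rescaling, so their number would increase. This proves the convergence.

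Suppose that a compact connected set $N'$ with $\Hone(N')<k$ contains all the points $\exp(v_i)$. Replace the arcs $\gamma_i([0,\eta_n])$ by $x\,\delta_{\eta_n}(N')$, together with $k$ curves of length $o(\eta_n)$ joining it to the points $\gamma_i(\eta_n)$. For large $n$ this shortens the network, which is impossible. Hence the $v_i$ are distinct and their star is minimizing.
\end{proof}

From now on it is convenient to use abstract trees.

\begin{definition}
Let $k\ge3$. A \emph{$k$-tree} is a metric tree $T$ which is the union of $k$ isometrically parametrized arcs $\varrho_i:[0,t_i]\to T$ starting at a common point $o$, and in which any two of $\varrho_1,\varrho_2,\varrho_3$ meet only at $o$. We set $z_i:=\varrho_i(t_i)$, and we denote the length measure of $T$ by $|\cdot|$.
\end{definition}

Let $[0,\tau_{il}]$ be the interval on which $\varrho_i=\varrho_l$. The numbers $t_i$ and $\tau_{il}$ determine $T$. They satisfy $\tau_{il}\ge\min\{\tau_{im},\tau_{ml}\}$, the arc $[z_i,z_l]$ has length $t_i+t_l-2\tau_{il}$, and
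\begin{equation}\label{eq:treelength}
|T|=t_1+\sum_{i=2}^k\Big(t_i-\max_{l<i}\tau_{il}\Big).
\end{equation}

\begin{lemma}[Compactness of bounded trees]\label{lem:compact}
Let $v_1,\dots,v_k\in\R^r$ be distinct unit vectors and let $b_1,\dots,b_k>0$. For a sequence of integers $j\to\infty$, let $T^j$ be $k$-trees and $f^j:T^j\to F_j$ be $1$-Lipschitz maps such that
\[
d\big(f^j(z_i^j),\exp(b_iv_i)\big)\to0\quad\text{for all }i,
\qquad\limsup_j|T^j|\le\sum_ib_i .
\]
Then, along a subsequence, $|T^j|\to\sum_ib_i$, $\ t_i^j\to b_i$ for all $i$, and $\pi(f^j(o^j))\to0$.
\end{lemma}

\begin{proof}
Along a subsequence the numbers $t_i^j$ and $\tau^j_{il}$ converge, and their limits $t_i$ and $\tau_{il}$ define a $k$-tree $T$. By \eqref{eq:treelength}, $|T|=\lim_j|T^j|\le\sum_ib_i$. We can also assume that the curves $\pi\circ f^j\circ\varrho_i^j$, extended by constants, converge uniformly. Their limits define a $1$-Lipschitz map $\phi:T\to\R^r$ with $\phi(z_i)=b_iv_i$.

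Fix $i\ne l$. Let $\alpha$ be the restriction of $\phi$ to the oriented arc $[z_i,z_l]$, and let $\beta$ be the polygonal path from $b_iv_i$ to $b_lv_l$ through $0$. We claim that
\begin{equation}\label{eq:current}
\int_\alpha\omega=\int_\beta\omega
\end{equation}
for every continuous $1$-form $\omega$ on $\R^r$. By the Weierstrass theorem it is enough to consider polynomial forms. Adding two curves of infinitesimal length to the restriction of $f^j$ to $[z_i^j,z_l^j]$, we obtain a horizontal curve in $F_j$ from $\exp(b_iv_i)$ to $\exp(b_lv_l)$. These are also the endpoints of a horizontal lift of $\beta$. By Remark~\ref{rem:forms}, for large $j$ the integral of $\omega$ along the projection of this curve equals $\int_\beta\omega$. The projections converge uniformly and their derivatives converge weakly$^*$, so \eqref{eq:current} follows in the limit.

Testing \eqref{eq:current} with forms supported near a point of $\beta$, we see that the image of $\alpha$ contains that of $\beta$. Let
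\[
A_i:=\phi^{-1}\big(\{tv_i\mid0<t\le b_i\}\big).
\]
These sets are pairwise disjoint and, since $\phi$ is $1$-Lipschitz, $|A_i\cap[z_i,z_l]|\ge b_i$ for every $l\ne i$. Hence $|T|=\sum_ib_i$ and $|A_i|=b_i$. Moreover, up to null sets, the $A_i$ cover $T$ and $A_i\subseteq[z_i,z_l]$ for every $l\neq i$.

For distinct $i,l,m$, the arcs $[z_i,z_l]$, $[z_m,z_i]$ and $[z_m,z_l]$ have only one point in common, so that $A_m\cap[z_i,z_l]$ is null. We deduce that
\[
t_i+t_l-2\tau_{il}=b_i+b_l\qquad\text{for all }i\ne l .
\]
As $\tau_{12}=\tau_{13}=\tau_{23}=0$, this gives $t_i=b_i$ for $i\le3$. For $i>3$ one of $\tau_{i1},\tau_{i2}$ is zero, and again $t_i=b_i$. Finally, $\phi$ vanishes at some point of $[z_1,z_2]$. This point has distance at least $b_1=t_1$ from $z_1$ and at least $b_2=t_2$ from $z_2$, so it is $o$.
\end{proof}

We return to a general Carnot group $G$. For $u\in L^2([0,1],\g_1)$, let $\End(u)$ be the final point of the horizontal curve starting at $0$ with velocity $u$. The map $\End$ is smooth. We call a unit vector $v\in\g_1$ \emph{regular} if $\End$ is a submersion at the constant function $v$. Along regular directions, the strategy of \cite{LM,HL16,MPV} of cutting and then restoring the endpoints extends to networks.

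\begin{lemma}\label{lem:correct}
If $v$ is regular and $g\in G$, then, as $\eta\downarrow 0$,
\[
d(\delta_\eta g,\exp v)\le1-\eta\ang{v,\pi(g)}+O(\eta^2).
\]
\end{lemma}

\begin{proof}
The point $(\delta_\eta g)^{-1}\exp v$ depends smoothly on $\eta\geq 0$. Hence it equals $\End(u)$ for some $u$ with $\|u-v\|_{L^2}=O(\eta)$. Applying $\pi$ we find $\int_0^1u\,dt=v-\eta\pi(g)$. It remains to integrate the inequality $|u|\le\frac12(1+|u|^2)=\ang{v,u}+\frac12|u-v|^2$.
\end{proof}

\begin{corollary}\label{cor:cut}
Let $v_1,\dots,v_n$ be regular and let $p\in G$. Assume that a polygonal tree of length $\ell$ in $\g_1$ contains $\pi(p),v_1,\dots,v_n$. Then the points $\delta_\eta p,\exp v_1,\dots,\exp v_n$ lie in a compact connected set of measure at most $n+(\ell-n)\eta+O(\eta^2)$.
\end{corollary}

\begin{proof}
The horizontal lift of the tree through $p$ contains points $g_i$ with $\pi(g_i)=v_i$. Dilate it by $\eta$, and join each $\delta_\eta g_i$ to $\exp v_i$ using Lemma~\ref{lem:correct}.
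\end{proof}

\begin{remark}\label{rem:regular}
In the Engel group \eqref{eq:engel}, the components of $\End$ are the integrals of $dx$, $dy$, $y\,dx$ and $y^2dx$. Let $v^\perp$ be the rotation of $v$ by $90^\circ$, and perturb the segment $tv$ in the direction $\zeta(t)v^\perp$, where $\zeta(0)=\zeta(1)=0$. The corresponding derivative of $\End$ is
\[
\Big(0,\ 0,\ \int_0^1\zeta\,dt,\ 2\ang{v,Y}\int_0^1t\zeta\,dt\Big).
\]
Since $\pi\circ\End$ is linear and onto, every unit vector $v\ne\pm X$ is regular. Discarding the last component, or the last two, we see that all unit vectors are regular in the Heisenberg group and in $\R^2$.
\end{remark}

The last tool is a calibration inequality. The unit vector field behind it is tangent to the elastica which lifts to an infinite geodesic of the Engel group, see \cite[Section~7]{HL23}. As in \cite{CLN}, its scale will be chosen according to the competitor. For $|y|\le\lambda$, let
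\[
\psi_\lambda(y):=\frac{2|y|}{\lambda}\sqrt{1-\frac{y^2}{\lambda^2}} .
\]

\begin{lemma}\label{lem:calib}
Let $\lambda>0$ and let $x,y:[0,L]\to\R$ be Lipschitz functions with $\dot x^2+\dot y^2\le1$ and $|y|\le\lambda$. Then
\[
L\ge x(L)-x(0)-\frac2{\lambda^2}\int_0^Ly^2\dot x\,dt+\int_0^L\psi_\lambda(y)|\dot y|\,dt .
\]
An interval on which $|y|$ passes from $0$ to $a$, or from $a$ to $0$, contributes at least $2a^2/(3\lambda)$ to the last integral.
\end{lemma}

\begin{proof}
The vector $(1-2y^2/\lambda^2,\psi_\lambda(y))$ has norm $1$, so its scalar product with $(\dot x,|\dot y|)$ is at most $1$. For the second assertion, note that
\[
\int_0^a\psi_\lambda(y)\,dy=\frac{2\lambda}3\Big(1-\Big(1-\frac{a^2}{\lambda^2}\Big)^{3/2}\Big)\ge\frac{2a^2}{3\lambda}.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Label $V$ so that either $v_1,v_2,v_3$ are linearly independent or $v_2=-v_1$. Let $\theta:=\min_{i\ne l}|v_i-v_l|$ and $p_i:=\exp v_i$. We call $s$ \emph{bad} if there is a compact connected set $N\subset F_s$, different from $\Sigma_V$, which contains $p_1,\dots,p_k$ and has $\Hone(N)\le k$. Assume by contradiction that there are arbitrarily large bad integers. The constants $C_0,C_1,C_2,K$ below depend only on $V$.

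\medskip
\emph{Step 1.} We normalize the competitor. Let $s$ be bad, and let $T\subseteq N$ be the tree of Remark~\ref{rem:tree} for $A=\{p_1,\dots,p_k\}$. Let $o$ be the common point of its arcs $[p_1,p_2]$, $[p_1,p_3]$ and $[p_2,p_3]$. Let $\sigma_i:[0,L_i]\to T$ be the arc from $o$ to $p_i$, possibly trivial, parametrized by arclength, and set
\[
E:=|\pi(o)|+\frac12\sum_{i=1}^k\int_0^{L_i}|\vel\sigma_i-v_i|^2\,dt .
\]
If $E=0$, then $\sigma_i(t)=o\exp(tv_i)$ and $\pi(o)=0$, so that $L_i=1$ and $o=0$. Then $N\supseteq\Sigma_V$, and $N=\Sigma_V$ by Remark~\ref{rem:tree}. Hence $E>0$.

We now regard $T$ as an abstract tree with its length metric. We attach a new half-line at each $p_i$, and extend the inclusion $T\to F_s$ by mapping this half-line to $\exp(tv_i)$, $t\ge1$. Then we multiply the metric by $1/E$ and compose the map with $\delta_{1/E}$. The result is a tree $\mathcal T$ with a $1$-Lipschitz map $f:\mathcal T\to F_s$.

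Let $\varrho_i:[0,\infty)\to\mathcal T$ be the ray from $o$ that contains the $i$-th half-line. The curves $\gamma_i:=f\circ\varrho_i$ are horizontal and parametrized by arclength. With
\[
q:=\pi(f(o)),\qquad
e_i:=\frac12\int_0^\infty|\vel\gamma_i-v_i|^2\,dt=\int_0^\infty\big(1-\ang{v_i,\vel\gamma_i}\big)\,dt,
\]
the normalization reads
\begin{equation}\label{eq:normal}
|q|+e_1+\dots+e_k=1 .
\end{equation}
For $R\ge1/E$, let $\varrho_i(L_i(R))$ be the point of the $i$-th half-line that is mapped to $\exp(Rv_i)$. Since $\Hone(T)\le k$, we have
\begin{equation}\label{eq:competitor}
\Big|\bigcup_{i=1}^k\varrho_i([0,L_i(R)])\Big|\le kR .
\end{equation}

\medskip
\emph{Step 2.} We claim that there is $C_0$ with the following property: for every $m\geq 1$, if $s$ is bad and large enough depending on $m$, then the image $g\in F_m$ of $f(o)$ satisfies
\begin{equation}\label{eq:pinned}
d(0,g)\le C_0 .
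\end{equation}

Let $1\le i<l\le3$ and $W_{il}:=\spn\{v_i,v_l\}$. Consider the curve $\gamma$ that runs backwards along $\gamma_i$ from $\exp(Rv_i)$ to $f(o)$, and then along $\gamma_l$ to $\exp(Rv_l)$. Its endpoints belong to $H_{W_{il}}$. The vector
\[
\xi:=\frac{4(v_l-v_i)}{|v_l-v_i|^2}
\]
satisfies $\ang{\xi,-v_i}=\ang{\xi,v_l}=2$ and $|\xi|\le4/\theta$. So, for $u\in\R^r$ and $u_0\in\{-v_i,v_l\}$,
\[
1-\ang{\xi,u}\le-1+|\xi|\,|u-u_0|\le\tfrac14|\xi|^2|u-u_0|^2\le4\theta^{-2}|u-u_0|^2 .
\]
By \eqref{eq:normal}, the curve $\gamma$ satisfies \eqref{eq:back} with $e=8\theta^{-2}$. Theorem~\ref{thm:height}, with $j=m$ and $\epsilon=1/2$, shows that for large $s$
\begin{equation}\label{eq:near}
d(g,H_{W_{il}})\le C_1:=16\,\theta^{-2}\qquad\text{in }F_m .
\end{equation}

If $v_2=-v_1$, then $W_{12}$ is a line and $d(g,\exp(tv_1))\le C_1$ for some $t\in\R$. Applying $\pi$ we get $|t|\le C_1+|q|$, and thus $d(0,g)\le2C_1+1$.

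If $v_1,v_2,v_3$ are independent, complete them to a basis of $\R^r$. Let $B_{il}$ be the projection onto $W_{il}$ that annihilates the other vectors of this basis, and let $\Lambda$ be the largest of the three norms $\|B_{il}\|$. By Remark~\ref{rem:linear} and \eqref{eq:near}, $d(g,\widehat B_{il}g)\le(1+\Lambda)C_1$. Since $B_{12}B_{13}B_{23}=0$, we obtain
\[
\begin{split}
d(g,0)&\le d(g,\widehat B_{12}g)+d(\widehat B_{12}g,\widehat B_{12}\widehat B_{13}g)
+d(\widehat B_{12}\widehat B_{13}g,\widehat B_{12}\widehat B_{13}\widehat B_{23}g)\\
&\le(1+\Lambda+\Lambda^2)(1+\Lambda)C_1 .
\end{split}
\]
In both cases the bound does not depend on $m$, and \eqref{eq:pinned} is proved.

\medskip
\emph{Step 3.} We truncate the rays at bounded times. Set $C_2:=2C_0+1$ and $K:=4\theta^{-2}+2$. Given $j\ge2$, let $m$ be the integer $s_*$ provided by Theorem~\ref{thm:height} for this $j$ and for $\epsilon=1/j$. Choose a bad $s\ge m$ for which \eqref{eq:pinned} holds, and then $R\geq 1/E$ such that $L_i(R)>K+3C_2$ for all $i$.

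In $F_m$, follow a length minimizer from $0$ to $g$, and then the image of $\gamma_i|_{[0,L_i(R)]}$. This curve has both endpoints in $H_{\R v_i}$. By \eqref{eq:pinned} and \eqref{eq:normal}, it satisfies \eqref{eq:back} with $\xi=v_i$ and $e=C_2$. According to Theorem~\ref{thm:height}, its height $\hgt_{\R v_i,j}$ exceeds $C_2/j$ only on a set of times of measure at most $2C_2$. Let $f^j:\mathcal T\to F_j$ be the composition of $f$ with the quotient map. We have found times $t_i\in[K,K+3C_2]$ and numbers $a_i\in\R$ such that
\begin{equation}\label{eq:return}
d\big(f^j(\varrho_i(t_i)),\exp(a_iv_i)\big)\le C_2/j .
\end{equation}
The set $T^j:=\bigcup_i\varrho_i([0,t_i])$ is a $k$-tree, by the choice of $o$. Write $e_i=e_i'+e_i''$, where $e_i'$ and $e_i''$ are the contributions of $[0,t_i]$ and $[t_i,\infty)$, and let
\begin{equation}\label{eq:head}
b_i^j:=\ang{v_i,\ub\gamma_i(t_i)}=\ang{v_i,q}+t_i-e_i' .
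\end{equation}
By \eqref{eq:normal} we have $1\le b_i^j\le K+3C_2+1$, and by \eqref{eq:return} we have $|a_i-b_i^j|\le C_2/j$.

If $i\ne l$ and $\varrho_i=\varrho_l$ on $[0,\tau]$, then
\[
\tau\theta^2\le2\int_0^\tau\big(|\vel\gamma_i-v_i|^2+|\vel\gamma_l-v_l|^2\big)\,dt\le4(e_i+e_l)\le4,
\]
and so $\tau<K$. Therefore the arcs $\varrho_i((t_i,L_i(R)])$ are disjoint from each other and from $T^j$. The $i$-th of them has length $R-b_i^j+e_i''$, and \eqref{eq:competitor} becomes
\begin{equation}\label{eq:truncated}
|T^j|+\sum_{i=1}^ke_i''\le\sum_{i=1}^kb_i^j .
\end{equation}

\medskip
\emph{Step 4.} We let $j\to\infty$, keeping in mind that $q,t_i,e_i',e_i''$ depend on $j$. Along a subsequence $b_i^j\to b_i\ge1$ for all $i$. By \eqref{eq:return} and \eqref{eq:truncated}, Lemma~\ref{lem:compact} applies to the maps $f^j:T^j\to F_j$. Along a further subsequence we then have
\[
|T^j|\to\sum_{i=1}^kb_i,\qquad t_i\to b_i,\qquad q\to0 .
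\]
Now \eqref{eq:truncated} gives $e_i''\to0$ and \eqref{eq:head} gives $e_i'\to0$. This contradicts \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(i) Let $\Sigma_V$ be minimizing. If $k=2$, the star is a segment by \cite{HL16,MPV}. Let $k\ge3$, and suppose that two distinct vectors $v,v'\in V$ form an angle smaller than $120^\circ$. In their plane, $0$, $v$ and $v'$ are joined by a polygonal tree of length $\ell<2$. This plane generates either $\R^2$ or the Heisenberg group, where $v$ and $v'$ are regular by Remark~\ref{rem:regular}. Corollary~\ref{cor:cut}, applied in this subgroup with $p=0$, gives a compact connected set of measure less than $2$ containing $0$, $\exp v$ and $\exp v'$. Substituting it for the two legs shortens $\Sigma_V$, a contradiction. Thus $\ang{v_i,v_l}\le-1/2$ for $i\ne l$, and
\[
0\le|v_1+\dots+v_k|^2\le k-\frac{k(k-1)}2 .
\]
It follows that $k=3$ and $v_1+v_2+v_3=0$.

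\medskip
(ii) Let $\Sigma_V$ be minimizing and not Euclidean. Then a polygonal tree of length $\ell<k$ joins the points of $V$ in $\g_1$. If $V$ does not contain both $X$ and $-X$, we can assume by Remark~\ref{rem:regular} that $v_1,\dots,v_{k-1}$ are regular. Apply Corollary~\ref{cor:cut} with $n=k-1$ and $p=\exp v_k$, and add the segment from $\exp(\eta v_k)$ to $\exp v_k$. We obtain a competitor of measure at most $k+(\ell-k)\eta+O(\eta^2)$, which is impossible. Hence $\pm X\in V$.

Any other $v\in V$ is regular. Its leg can be replaced by a length minimizer from $\exp(\pm\eta X)$ to $\exp v$, whose length is at most $1\mp\eta\ang{v,X}+O(\eta^2)$ by Lemma~\ref{lem:correct}. So $\ang{v,X}=0$, and $V$ is one of the three listed sets.

Conversely, let $V$ be one of these sets and let $N\supseteq\exp(V)$ be compact, connected and of finite measure. It contains an arc $\gamma$ from $\exp(-X)=(-1,0,0,0)$ to $\exp X=(1,0,0,0)$. Since the coordinate $w$ vanishes at both endpoints, $\int_\gamma y^2dx=0$. Let $h_\pm\ge0$ be the maximum of $\pm y$ on $\gamma$. We claim that
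\begin{equation}\label{eq:arc}
L(\gamma)\ge2+h_++h_- .
\end{equation}
This is clear if $h_+=h_-=0$. Otherwise write $\{h_+,h_-\}=\{\lambda,u\lambda\}$, with $\lambda>0$ and $0\le u\le1$. The function $y$ goes from $0$ to $h_+$ and back, and from $0$ to $-h_-$ and back, on nonoverlapping intervals. Lemma~\ref{lem:calib} then gives
\[
L(\gamma)\ge2+\tfrac43(1+u^2)\lambda\ge2+(1+u)\lambda,
\]
which is \eqref{eq:arc}. The sets $N\cap\{y>h_+\}$ and $N\cap\{y<-h_-\}$ do not meet $\gamma$. As $y$ is $1$-Lipschitz and $N$ is connected, the first has measure at least $1-h_+$ if $Y\in V$, and the second has measure at least $1-h_-$ if $-Y\in V$. Together with \eqref{eq:arc}, this yields $\Hone(N)\ge k$.

\medskip
(iii) If the angles are close enough to $120^\circ$, there are $c_1,c_2,c_3\in(0,1]$, all close to $1$, with $\sum_ic_iv_i=0$. Define on $\R^2$ the linear functions
\[
x_i(p):=\ang{v_i,p},\qquad y_i(p):=\sqrt{c_i}\,\ang{v_i^\perp,p}.
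\]
For angles of exactly $120^\circ$ and $c_i=1$ we have $\sum_iy_i(p)^2=\frac32|p|^2$. We can therefore assume that
\begin{equation}\label{eq:close}
|p|\le2\max_i|y_i(p)|\quad\text{for all }p\in\R^2,\qquad|v_1+v_2+v_3|<\frac1{288}.
\end{equation}
Let $\omega_i:=y_i^2\,dx_i$. The relation $\sum_ic_iv_i^\perp=0$ says that $\omega_1+\omega_2+\omega_3$ is closed. Its primitive is $\Psi:=\frac13\sum_iy_i^2x_i$, and $|\Psi(p)|\le|p|^3$. The functions $\Phi_{\omega_i}:F_{2,3}\to\R$ of Remark~\ref{rem:forms} satisfy $\sum_i\Phi_{\omega_i}=\Psi\circ\pi$ and $\Phi_{\omega_i}(\exp v_i)=0$.

Let $N\supseteq\exp(V)$ be compact and connected, with $\Hone(N)\le3$. By Remark~\ref{rem:tree}, it contains three arcs $\sigma_i$, possibly trivial, which join a point $o$ to the points $\exp v_i$ and are otherwise disjoint. With $q:=\pi(o)$ we have
\begin{equation}\label{eq:relation}
\sum_{i=1}^3\int_{\ub\sigma_i}\omega_i=-\Psi(q).
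\end{equation}
Let $h:=\max_i\max_t|y_i(\ub\sigma_i(t))|$, so that $|q|\le2h$ by \eqref{eq:close}. Suppose that $h>0$. On one of the arcs, $|y_i|$ passes from $h$ to $0$. We apply Lemma~\ref{lem:calib} to $(x_i,y_i)\circ\ub\sigma_i$ with $\lambda=48h$, and sum over $i$. By \eqref{eq:relation} and \eqref{eq:close},
\[
\begin{split}
\Hone(N)&\ge3-\ang{v_1+v_2+v_3,q}+\frac{2\Psi(q)}{\lambda^2}+\frac{2h^2}{3\lambda}\\
&\ge3+\Big(-2|v_1+v_2+v_3|-\frac1{144}+\frac1{72}\Big)h>3,
\end{split}
\]
a contradiction. Hence $h=0$. Then $q=0$, and each $\sigma_i$ lies in $\exp(\R v_i)$, because its projection lies in $\R v_i$ and it ends at $\exp v_i$. It follows that $o=0$ and $N\supseteq\Sigma_V$, and thus $N=\Sigma_V$ by Remark~\ref{rem:tree}.
\end{proof}

\begin{remark}
The step in Theorem~\ref{thm:main} cannot be chosen independently of $V$. If $\Sigma_V$ is minimizing in $G$, then $d(\exp v,\exp v')\ge1$ for distinct $v,v'\in V$, since otherwise one leg could be replaced by a shorter curve between these two points. In a fixed Carnot group, the angles of minimizing stars are therefore bounded from below and the number of legs is bounded from above. Our proof gives no explicit value for $s_0(V)$.
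\end{remark}

\begin{remark}
The assumption on the directions in Theorem~\ref{thm:main} is used only in Step~2. For a planar star without opposite legs, all the subspaces $W_{il}$ are the same plane, and \eqref{eq:near} does not locate the junction. A proof of \eqref{eq:pinned} in this case would show that corners are the only stars which are minimizing in no free Carnot group.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} L.~Ambrosio and P.~Tilli, \emph{Topics on analysis in metric spaces}, Oxford University Press, 2004.

\bibitem{CLN} N.~Cavallucci, E.~Le Donne and S.~Nicolussi Golo, \emph{Carnot geodesics with arbitrarily small H\"older exponents}, arXiv:2612.24841.

\bibitem{Chen} K.-T.~Chen, \emph{Integration of paths---a faithful representation of paths by noncommutative formal power series}, Trans. Amer. Math. Soc. 89 (1958), 395--407.

\bibitem{CJM} Y.~Chitour, F.~Jean, R.~Monti, L.~Rifford, L.~Sacchelli, M.~Sigalotti and A.~Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth}, preprint, 2025.

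\bibitem{HL16} E.~Hakavuori and E.~Le Donne, \emph{Non-minimality of corners in subriemannian geometry}, Invent. Math. 206 (2016), 693--704.

\bibitem{HL23} E.~Hakavuori and E.~Le Donne, \emph{Blowups and blowdowns of geodesics in Carnot groups}, J. Differential Geom. 123 (2023), 267--310; arXiv:1806.09375.

\bibitem{HaLy} B.~Hambly and T.~Lyons, \emph{Uniqueness for the signature of a path of bounded variation and the reduced path group}, Ann. of Math. 171 (2010), 109--167.

\bibitem{IT} A.~O.~Ivanov and A.~A.~Tuzhilin, \emph{Optimal networks}, arXiv:1210.6228.

\bibitem{LawM} G.~Lawlor and F.~Morgan, \emph{Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms}, Pacific J. Math. 166 (1994), 55--83.

\bibitem{LL} E.~Le Donne and L.~Lokutsievskiy, \emph{Besov regularity of sub-Riemannian geodesics}, arXiv:2612.40026.

\bibitem{LZ} E.~Le Donne and R.~Z\"ust, \emph{Space of signatures as inverse limits of Carnot groups}, ESAIM Control Optim. Calc. Var. 27 (2021).

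\bibitem{LM} G.~P.~Leonardi and R.~Monti, \emph{End-point equations and regularity of sub-Riemannian geodesics}, Geom. Funct. Anal. 18 (2008), 552--582.

\bibitem{LS} W.~Liu and H.~J.~Sussmann, \emph{Shortest paths for sub-Riemannian metrics on rank-two distributions}, Mem. Amer. Math. Soc. 118 (1995), no.~564.

\bibitem{MPV} R.~Monti, A.~Pigati and D.~Vittone, \emph{Existence of tangent lines to Carnot--Carath\'eodory geodesics}, Calc. Var. Partial Differential Equations 57 (2018); arXiv:1609.07261.

\bibitem{PS} E.~Paolini and E.~Stepanov, \emph{Existence and regularity results for the Steiner problem}, Calc. Var. Partial Differential Equations 46 (2013), 837--860.

\bibitem{Reu} C.~Reutenauer, \emph{Free Lie algebras}, Oxford University Press, 1993.

\bibitem{RSS} T.~Rossi, A.~J.~A.~Schiavoni Piazza and A.~Socionovo, \emph{Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds}, arXiv:2603.23068.

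\bibitem{Sw00} K.~J.~Swanepoel, \emph{The local Steiner problem in normed planes}, Networks 36 (2000), 104--113.

\bibitem{Sw07} K.~J.~Swanepoel, \emph{The local Steiner problem in finite-dimensional normed spaces}, Discrete Comput. Geom. 37 (2007), 419--442.

\end{thebibliography}

\end{document}
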